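# Removing Negatively Weighted Experts: a Short Proof of Optimality under Equal Positive Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the algorithm of Guermeur and Gallinari, which looks for the best convex combination of experts by repeatedly discarding those with a negative coefficient. We give a short proof of their theorem: the algorithm is exact when the covariance matrix of the errors is invertible and all pairwise correlations have the same positive value. The proof rests on a single transfer of weight, and uses no optimality condition for the convex problem.

## 1 Introduction

A common way to improve on several predictors is to take a weighted sum of their outputs. When the weights are only required to add up to one, the best choice for the squared error has a closed form. Requiring them to be non-negative as well often gives better predictions [1], but the closed form is lost. In their study of protein secondary structure, Guermeur and Gallinari [2] proposed to apply the closed form, drop the experts with a negative weight, and start again. They proved that this yields the best convex combination when the errors have an invertible covariance matrix and a common positive correlation.

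This note simplifies the proof. We show that an expert due to be dropped can hand its weight over to the others in a way which lowers the error, so that the optimum cannot use it. We state the problem and the theorem in §2. We then give an example in §3, and compare the argument with earlier ones. The complete proof is in the appendix.

## 2 Linear Combinations of Experts

### 2.1 The Two Problems and the Algorithm

Let $f_1,\dots,f_P$ be unbiased experts, evaluated on examples $(x_k,y_k)$, $1\le k\le N$. The error of expert $j$ is the vector $\varepsilon_j=N^{-1/2}\,(y_k-f_j(x_k))_{1\le k\le N}$, and the covariance matrix $C$ has entries $C_{jl}=\langle\varepsilon_j,\varepsilon_l\rangle$. As in [2], $C$ is supposed invertible, hence positive definite. We write $\sigma_j=\sqrt{C_{jj}}>0$, and $\mathbf 1$ for a vector of ones. If $\mathbf 1^Tv=1$, the cost of the combination $\sum_jv_jf_j$ is

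$$Q(v)=\tfrac12\Big\|\sum_j v_j\varepsilon_j\Big\|^2=\tfrac12\,v^TCv .$$

The two problems are:

$$\text{Minimize } Q(v) \text{ subject to } \mathbf 1^Tv=1, \tag{Pb. 1}$$

$$\text{Minimize } Q(v) \text{ subject to } \mathbf 1^Tv=1 \text{ and } v\ge 0. \tag{Pb. 2}$$

For a non-empty set $S$ of experts, let $C_S$ be the corresponding principal submatrix of $C$. A vector indexed by $S$ is identified with its extension by zeros. Restricted to $S$, (Pb. 1) has the unique solution

$$v^S=\frac{C_S^{-1}\mathbf 1}{\mathbf 1^TC_S^{-1}\mathbf 1}, \tag{1}$$

where the denominator is positive. Indeed, $\mathbf 1^Tz=0$ gives $z^TC_Sv^S=0$, hence $Q(v^S+z)=Q(v^S)+\frac12z^TC_Sz$.

Starting from $S=\{1,\dots,P\}$, the algorithm of [2] repeats the following pass:

> Compute $v^S$.
> If $v^S\ge0$, return it and stop.
> Otherwise, delete from $S$ every $i$ such that $v_i^S<0$.

### 2.2 Optimality under Equal Correlations

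The assumption made in [2] is that, for some constant $\rho>0$,

$$C_{jl}=\rho\,\sigma_j\sigma_l\quad\text{for all } j\ne l. \tag{Hyp. 1}$$

Since $C$ is positive definite, $\rho<1$. (For $P=1$ any $\rho$ will do, and we take $\rho<1$.) The $\sigma_j$ are arbitrary, and ties are allowed.

**Theorem** (Guermeur and Gallinari)**:** *if $C$ is positive definite and satisfies (Hyp. 1), the algorithm stops after at most $P$ passes and returns the unique solution of (Pb. 2).*

The proof is given in the appendix. It can be read as follows. Regress the error of expert $i$ on the errors of the other remaining experts. Under (Hyp. 1) the regression coefficients are non-negative, and their sum exceeds one exactly when $v_i^S<0$. In that case, take a convex combination of the remaining experts which uses $i$, and replace $\varepsilon_i$ by its regression. The residual disappears, so the error decreases. The weights stay non-negative and their total rises above one, so rescaling them decreases the error again.

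The link between regression coefficients and the columns of an inverse covariance matrix is classical, see [3]. Moving a mass onto other points so as to lower an energy is the *balayage* of potential theory, where negative parts have also been removed iteratively to locate the support of an equilibrium measure [4].

## 3 Example and Discussion

### 3.1 Three Experts

Let $\rho=1/2$ and $\sigma=(1,2,8)$. Then

$$C=\begin{pmatrix}1&1&4\\1&4&8\\4&8&64\end{pmatrix},\qquad C^{-1}=\frac1{128}\begin{pmatrix}192&-32&-8\\-32&48&-4\\-8&-4&3\end{pmatrix}.$$

The first pass gives $(152,12,-9)/155$ and removes expert 3. The last column of $C^{-1}$ shows that the regression of $\varepsilon_3$ is $\frac83\varepsilon_1+\frac43\varepsilon_2$. The transfer thus turns the uniform weights into $(11/9,7/9,0)$, and $v^TCv$ falls from $285/27$ to $157/27$. The new weights add up to 2, and rescaling divides this value by 4. The second pass returns the optimum $(1,0,0)$.

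### 3.2 Comparison with Earlier Arguments

The proof in [2] sorts the experts by variance and writes out every coefficient. A convexity argument shows that one of the negatively weighted experts is absent from the optimum. The projection theorem and an exchange of coordinates then show that the worst expert is absent. A further computation shows that the other negative coefficients remain negative without it, so that the reasoning can be repeated. Here all the negative coefficients are treated alike, and these stages are not needed.

In portfolio selection, the optimum under equal correlations is described by a threshold rule, derived from the Karush-Kuhn-Tucker (KKT) conditions [5], [6, Proposition 1]. The one-factor case is treated in [7]. To obtain the theorem this way, one must also compare the threshold of each pass with the optimal one, as for Michelot's projection onto the simplex [8]. We do not need to describe the optimum.

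The closest work is that of Kosachev [9]. He records in his §1.3 that, when $C^{-1}$ has non-positive off-diagonal entries, the problem reduces to block elimination for an M-matrix complementarity problem. That method goes back to Chandrasekaran [10]. This route requires the KKT conditions, the reformulation, and the correctness of the elimination. Bouafia [11] justifies essentially the same loop for the similarity matrices of trees, by showing through a series expansion that a Schur complement has non-negative entries. Our proof uses no result on complementarity problems or M-matrices.

While treating an example [9, proof of Lemma 4.2], Kosachev also deduces from the KKT conditions that a coordinate cannot be wrongly deleted if its row in the constrained inverse

$$C^{-1}-\frac{C^{-1}\mathbf 1\mathbf 1^TC^{-1}}{\mathbf 1^TC^{-1}\mathbf 1}$$

has no positive off-diagonal entry. That test can fail under (Hyp. 1): in §3.1, the entry $(3,1)$ of this matrix is $1/155$. Our transfer is a primal counterpart of his observation. It relies on the signs of the ordinary inverse, and rescaling takes the place of the multipliers.

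Finally, (Hyp. 1) serves only to give the signs of the matrices $C_S^{-1}$. It suffices to assume that $A=C^{-1}$ has non-positive off-diagonal entries, since deleting expert $k$ replaces $A_{jl}$ by $A_{jl}-A_{jk}A_{kl}/A_{kk}$, which preserves this property. The same proof therefore covers the whole class mentioned in [9].

## 4 Conclusion

For positive definite covariances with a common positive correlation, the optimality of the algorithm follows from the signs of one inverse matrix and the expansion of one square. The theorem and the role of these signs were known, and our contribution is the direct argument. It also explains why a removal is safe: wherever the discarded expert is used, the remaining ones can replace it with a smaller error.

## Appendix: Proof of the theorem in section 2.2

Let $w$ be a solution of (Pb. 2), which exists by compactness.

**1) The off-diagonal entries of every $C_S^{-1}$ are negative.**

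Let $n=|S|$, $D=\mathrm{diag}(\sigma_j)_{j\in S}$ and $J=\mathbf 1\mathbf 1^T$. Then $C_S=D\big((1-\rho)I+\rho J\big)D$. Since $J^2=nJ$,

$$C_S^{-1}=\frac1{1-\rho}\,D^{-1}\Big(I-\frac{\rho}{1+(n-1)\rho}\,J\Big)D^{-1},$$

and the claim follows from $0<\rho<1$.

**2) No expert $i$ with $w_i>0$ is ever removed.**

Otherwise, consider the first pass which removes such an $i$, so that $w$ vanishes outside the current set $S$. Let $a$ be column $i$ of $C_S^{-1}$. We have $a_i>0$ by positive definiteness, $a_j<0$ for $j\ne i$ by step 1, and $\mathbf 1^Ta<0$ by (1), because $v_i^S<0$. Put

$$u=w-\frac{w_i}{a_i}\,a .$$

Then $u\ge0$, and its sum $s$ exceeds 1. Since $C_Sa$ is the $i$th unit vector,

$$u^TC_Su=w^TC_Sw-\frac{w_i^2}{a_i}<w^TC_Sw .$$

Hence $u/s$ is admissible for (Pb. 2) and $Q(u/s)<Q(w)$, a contradiction.

**3) The algorithm returns $w$.**

Each pass which does not stop removes at least one expert, and by step 2 not all of them. There are thus at most $P$ passes. At the last one $v^S\ge0$, so $Q(w)\le Q(v^S)$. By step 2, $w$ is admissible for (Pb. 1) restricted to $S$, whose unique solution is $v^S$. Therefore $w=v^S$. Since $w$ was any solution of (Pb. 2), that solution is unique. ∎
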